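# Safe Tightening of Constraining Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge is often imposed on an iterative algorithm by projecting each iterate onto a convex set, which may be tightened as the computation goes on. For boxes, tightening is known to be harmless: if the smaller box still contains the true image, projecting onto it gives no larger error. We ask which other shapes have this property for their nested homothetic copies. In $\mathbb R^n$ they are exactly the orthogonal products of a subspace with simplices and simplicial cones that have no obtuse dihedral angle. Our main result classifies the bounded ones in a separable Hilbert space. In suitable coordinates, such a set confines a vector-valued function, point by point, to a nonobtuse simplex, which may have infinitely many vertices. For the remaining shapes, no other choice of constraining operators restores the property.

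## 1 Introduction

Our subject is the *tightening* of constraints in an iterative process. Suppose that a reconstruction method is given by an algorithmic operator $Q$, and that what is known about the true image at step $k$ is expressed by a closed convex set $K_k$. The family-constrained algorithm of Censor, Pantelimon and Popa [5] then takes the form
$$x^{k+1}=P_{K_{k+1}}Q(x^k),\quad k\ge0,\tag{1}$$
where $P_K$ is the metric projection onto $K$. In [5] the sets are boxes, and the analysis rests on the following fact [5, Lemma 2]. If $K'\subseteq K$ are boxes, then
$$\|P_{K'}z-y\|\le\|P_Kz-y\|,\quad\text{for all }z\text{ and all }y\in K'.\tag{2}$$
With $y$ as the true image, (2) says that sharper correct knowledge never makes a step worse.

This fails for sets as simple as triangles. Let $K$ have the vertices $(-2,0),(2,0),(0,1)$, and let $K'$ be its half-size copy with vertices $(-2,0),(0,0),(-1,\frac12)$. For $z=(0,3)$ and $y=(0,0)$, tightening raises the error from $1$ to $\sqrt5/2$. Our aim is to find all the shapes for which (2) holds. We call them *safe*.

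In Section 2 we show that metric projections are the only constraining operators that can obey (2). In Section 3 we determine the safe sets in $\mathbb R^n$, and also the sets for which (2) holds up to a constant factor. Section 4 contains the main result, the description of all bounded safe sets in a separable Hilbert space. It implies that boxes are the only ones with a centre of symmetry. In Section 5 we prove that an unsafe polyhedron violates (2) even on average over the noise, and we return to (1).

### 1.1 Relation with earlier work

Inequality (2) is deduced in [5] from the identity $P_{K'}P_K=P_{K'}$. Identities of this kind have been studied for a given pair of sets, see, e.g., [8]. The case of dilations about one fixed centre is closely related to the work of Bungert, Burger, Chambolle and Novaga [4]. That case admits Euclidean balls. Here, as in [5], the nested sets need not be concentric.

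The polyhedra of Section 3 are the acute-angled polyhedra, whose product structure goes back to Coxeter [7]. The pointed cones among them are the isotone projection cones of Isac and Németh [12], see also [16], which are defined by a different monotonicity property. Our proof that these polyhedra are safe is the usual comparison argument for complementarity problems with Z-matrices [6]. Al-Ghattas [1] showed by examples that a smaller convex constraint can increase the Gaussian risk of a least squares estimator. Proposition 4 below identifies the polyhedral shapes for which this happens.

We know of no earlier characterization of the shapes that satisfy (2), and of no earlier version of Theorem 3. In infinite dimensions a safe set need not have any facet or edge, so Coxeter's argument is not available there.

## 2 Safe Sets and Their Constraining Operators

Throughout, $H$ is a real Hilbert space and $K\subseteq H$ is nonempty, closed and convex. For $p\in K$ the normal and tangent cones are
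$$N_p=N_K(p):=\{u\mid\langle u,x-p\rangle\le0\text{ for all }x\in K\},\qquad T_p=T_K(p):=\overline{\textstyle\bigcup_{r>0}r(K-p)}.$$
They are polar to each other. We use the following standard facts (see, e.g., [2]).

- **(F1)** For $r>0$, $P_{a+rK}z=a+rP_K((z-a)/r)$. This is locally Lipschitz in $(a,r,z)$.
- **(F2)** If closed convex sets $K_r$ increase and $L$ is the closure of their union, then $P_{K_r}z\to P_Lz$.
- **(F3)** If $\langle u,\cdot\rangle$ attains its maximum over $K$ on the set $F\neq\emptyset$, then $P_K(z+tu)\to P_Fz$ as $t\to\infty$.
- **(F4)** Every $w\in H$ is the orthogonal sum $P_{T_p}w+P_{N_p}w$ (Moreau's decomposition).

A set $F$ as in (F3) is an *exposed face*. If it is a single point, we call that point a *vertex*.

**Definition 1.** A *copy* of $K$ is a set $a+rK$ with $r>0$. A *tightening* of $K$ is a copy $K'=e+\lambda(K-e)$ with $e\in K$ and $0<\lambda\le1$. The set $K$ is *safe* if (2) holds for all its tightenings.

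Copies of a safe set are safe. If $K$ is bounded, its tightenings are precisely the copies contained in it.

**Proposition 1.** *The set $K$ is safe if and only if every tightening $K'$ satisfies*
$$P_{K'}P_K=P_{K'}.\tag{3}$$

*Proof.* As in [5], (3) gives $\|P_{K'}z-y\|=\|P_{K'}P_Kz-P_{K'}y\|\le\|P_Kz-y\|$.

For the converse we adapt the uniqueness proof for Moreau's sweeping process [15]. Assume that $e=0$ and put
$$x(t):=P_{tK}z,\qquad x'(t):=P_{tK}P_Kz,\qquad d(t):=x(t)-x'(t).$$
By (F1), $x$ and $x'$ have a common Lipschitz constant $M$ on $[\lambda,1]$. For $\lambda\le s<t\le1$ let $a:=x(t)-x(s)$ and $b:=x'(t)-x'(s)$. We apply (2) to $sK\subseteq tK$ twice: to $z$ with $y=x'(s)$, and to $P_Kz$ with $y=x(s)$. This gives $\|d(s)\|\le\|d(s)+a\|$ and $\|d(s)\|\le\|d(s)-b\|$. Therefore
$$\|d(t)\|^2\ge\|d(s)\|^2+2\langle d(s),a-b\rangle\ge\|d(s)\|^2-\|a\|^2-\|b\|^2 .$$
Summing over a partition of $[\lambda,1]$ into $k$ equal parts, and using $d(1)=0$, we get $\|d(\lambda)\|^2\le2M^2/k$. Hence $d(\lambda)=0$. ∎

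**Remark 1.** Both sides of (3) factor through the projection onto the closed affine hull of $K$. Safety therefore does not depend on the ambient space.

One might hope to treat an unsafe shape by replacing the projections with other operators. The next result excludes this. It assumes no continuity of the operators.

**Theorem 1.** *Suppose that an operator $S_L:H\to L$ is given for every copy $L$ of $K$, and that*
$$\|S_{L'}z-y\|\le\|S_Lz-y\|\le\|z-y\|\tag{4}$$
*whenever $L'$ is a tightening of $L$, $y\in L'$ and $z\in H$. Then $S_L=P_L$ for every $L$, and so $K$ is safe.*

*Proof.* Fix $L$ and $z$, and place the origin at $S_Lz$. Then $L$ is a tightening of $\frac32L$. Let $x:=S_{\frac32L}z$. The first inequality in (4), with $y=\frac23x\in L$, reads $\frac23\|x\|\le\frac13\|x\|$, so $x=0$.

By induction, $S_{rL}z=0$ for $r=(3/2)^k$ and all $k$. The second inequality gives $\|ry\|\le\|z-ry\|$, that is, $2r\langle z,y\rangle\le\|z\|^2$, for all $y\in L$. Letting $r\to\infty$ we obtain $z\in N_L(0)$, which means that $P_Lz=0$. ∎

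## 3 Safe Sets in Euclidean Space

In this section $K\subseteq\mathbb R^n$ has nonempty interior, which by Remark 1 is no restriction. Let $\kappa(K)\in[1,\infty]$ be the least factor by which the right-hand side of (2) must be multiplied for (2) to hold for all tightenings.

**Proposition 2.** *Let $u_1,\dots,u_m$ satisfy*
$$\langle u_i,u_j\rangle\le0,\quad\text{for }i\ne j,\tag{5}$$
*and put $K(c):=\{x\mid\langle u_i,x\rangle\le c_i\text{ for all }i\}$. Then (2) and (3) hold for any nonempty sets $K'=K(c')\subseteq K=K(c)$.*

*Proof.* Write
$$x:=P_Kz=z-\sum\alpha_iu_i,\qquad x':=P_{K'}z=z-\sum\beta_iu_i,$$
with nonnegative multipliers that vanish on inactive constraints. Then $x-x'=b-a$, where
$$a:=\sum(\alpha_i-\beta_i)^+u_i\in N_K(x),\qquad b:=\sum(\beta_i-\alpha_i)^+u_i\in N_{K'}(x').$$
Since $x'\in K$, we have $\langle a,b-a\rangle\ge0$. The two sums involve disjoint sets of indices, so (5) gives $\|a\|^2\le\langle a,b\rangle\le0$. Thus $x-x'=b\in N_{K'}(x')$. This is (3), and (2) follows as before. ∎

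A boundary point of $K$ is *regular* if it has a unique outer unit normal. We call such normals regular too.

**Proposition 3.** *If two regular normals of $K$ make an angle $\alpha\in(0,\pi/2)$, then $\kappa(K)\ge1/\sin\alpha$.*

*Proof.* Assume that $\kappa:=\kappa(K)$ is finite, and let $u_1,u_2$ be the normals at the regular points $p_1,p_2$. For $r\ge1$, $K$ is a tightening of $p_1+r(K-p_1)$. By (F2), the half-space $L:=p_1+T_{p_1}$ satisfies
$$\|P_Kz-p_2\|\le\kappa\|P_Lz-p_2\|,\quad\text{for all }z.$$
The number $s:=\langle u_1,p_1-p_2\rangle$ is positive, because $u_1\notin N_{p_2}$. For $z=p_2+tu_1$ with $t\ge s$, the right-hand side equals $\kappa s$. By (F3), as $t\to\infty$ the vector $P_Kz-p_2$ tends to some $w$ with $\langle u_1,w\rangle=s$ and $\langle u_2,w\rangle\le0$. Consequently,
$$s\le\langle u_1-(\cos\alpha)u_2,w\rangle\le\|w\|\sin\alpha\le\kappa s\sin\alpha,$$
and the claim follows. ∎

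A simplex or simplicial cone is *nonobtuse* if its outer facet normals, taken within its affine hull, satisfy (5). Equivalently, none of its dihedral angles exceeds $\pi/2$. Points and segments are nonobtuse simplices.

**Theorem 2.** *(a) $\kappa(K)<\infty$ if and only if $K$ is a polyhedron.*

*(b) $K$ is safe if and only if it is a polyhedron whose outer facet normals satisfy (5). Up to translation, these are the orthogonal products of a subspace, nonobtuse simplices and nonobtuse simplicial cones.*

*Proof.* The set $K$ is the intersection of its supporting half-spaces at regular points [17, Theorem 18.8]. If $\kappa(K)<\infty$, Proposition 3 shows that the regular normals are uniformly separated, hence finite in number. If $\kappa(K)=1$, it shows that they satisfy (5). Together with Proposition 2, this proves the first sentence of (b) and the necessity in (a).

Now let $K=K(c)$ be any polyhedron with unit normals $u_i$. By a theorem of Yen [18], there is a constant $M$, depending only on the $u_i$, such that
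$$\|P_{K(c')}z-P_{K(c'')}z\|\le M\|c'-c''\|_\infty$$
for all $z$, whenever both sets are nonempty. A tightening of $K$ has the form $K'=K(c')$ with $c'\le c$. Let $x:=P_Kz$, $y\in K'$ and $c_i'':=\max\{c_i',\langle u_i,x\rangle\}$. Then $x\in K(c'')\subseteq K$, so $x=P_{K(c'')}z$. Also $\|c'-c''\|_\infty\le\|x-y\|$. Hence $\kappa(K)\le1+M$.

For the last sentence we recall Coxeter's argument [7]. Assume (5) and join $i$ to $j$ when $\langle u_i,u_j\rangle<0$. The components of this graph span mutually orthogonal subspaces, so $K$ is the product of a subspace and one factor for each component. A linearly independent component gives a simplicial cone.

Suppose instead that $\sum\gamma_iu_i=0$ is a nontrivial relation within a component. Then $g:=\sum\gamma_i^+u_i=\sum\gamma_i^-u_i$ has $\|g\|^2\le0$ by (5). From $\langle g,u_j\rangle=0$ we see that no $j$ with $\gamma_j\le0$ is joined to an $i$ with $\gamma_i>0$. So all coefficients of every nontrivial relation have the same strict sign. The relation is therefore unique up to a scalar, and the factor is a simplex. Conversely, the facet normals of any such product satisfy (5). ∎

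## 4 Safe Sets in Hilbert Space

From now until Theorem 3, $H$ is separable and $K$ is safe. Since there may be no regular points, we work with whole normal cones.

**Lemma 1.** *Let $p\in K$, $v\in T_p$ and $L:=p-v+T_p$. Then*
$$P_KP_L=P_K,\qquad N_L(x)\subseteq N_K(P_Kx)\quad\text{for all }x\in L.\tag{6}$$
*Moreover, if $q\in K$, $u\in N_q$ and $w:=P_{T_p-v}u$, then*
$$w\in N_q\quad\text{and}\quad u-w\in N_q.\tag{7}$$

*Proof.* First let $v=s(e-p)$ with $e\in K$ and $s\ge0$. For $r>1+s$, the set $K$ is the tightening of $p-v+r(K-p)$ with ratio $1/r$ and centre $p+v/(r-1)\in K$. Proposition 1 and (F2) give $P_KP_L=P_K$. By (F1) this extends to all $v\in T_p$.

If $h\in N_L(x)$ and $t>0$, then $P_K(x+th)=P_KP_L(x+th)=P_Kx$. Thus $x+th-P_Kx\in N_K(P_Kx)$. Dividing by $t$ and letting $t\to\infty$ proves (6).

For (7), put $z:=q+tu$ and let $x$ be the projection of $z$ onto $p-tv+T_p$. By (6), $P_Kx=P_Kz=q$, and both $x-q$ and $z-x$ lie in $N_q$. By (F1), $(x-q)/t\to w$ and $(z-x)/t\to u-w$ as $t\to\infty$. ∎

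For $p\in K$ we define
$$V_p:=T_p\cap(-T_p)=N_p^\perp,\qquad F_p:=K\cap(p+V_p)=\{x\in K\mid N_p\subseteq N_x\}.$$

**Lemma 2.** *For every $p\in K$ the following hold.*

*(a) $F_p$ is an exposed face of $K$, and it is safe.*

*(b) The orthogonal projection onto $p+V_p$ maps $K$ onto $F_p$, and $T_{F_p}(p)=V_p$. In particular, $p$ is a vertex if and only if $V_p=\{0\}$.*

*(c) $T_p\cap V_p^\perp\subseteq-N_p$. In particular,*
$$\langle P_{V_p^\perp}(x-p),\,P_{V_p^\perp}(x'-p)\rangle\ge0,\quad\text{for all }x,x'\in K.\tag{8}$$

*(d) If $q\in F_p$, then $F_q\subseteq F_p$, and $V_q$ and $F_q$ do not change when $K$ is replaced by $F_p$.*

*Proof.* (a) The face is exposed by $u:=\sum2^{-i}u_i$, where $\{u_i\}$ is dense in the set of vectors of $N_p$ with norm at most $1$. A tightening of $F_p$ is the face exposed by $u$ in the corresponding tightening of $K$. Apply (2) to $z+tu$ and use (F3).

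For the next two parts, note that (6), applied at $x=p-v$, gives
$$P_K(p-v)\in F_p,\quad\text{for all }v\in T_p.\tag{9}$$

(b) Let $y\in K$ and $g:=P_{p+V_p}y$. By (9), $P_Kg\in p+V_p$. Since $\|P_Kg-y\|\le\|g-y\|$, we must have $P_Kg=g$, so $g\in F_p$. It follows that $V_p=P_{V_p}T_p\subseteq T_{F_p}(p)\subseteq V_p$. Finally, by (a), $p$ is a vertex exactly when $F_p=\{p\}$.

(c) If $v\in T_p\cap V_p^\perp$, then $p$ is the point of $p+V_p$ nearest to $p-v$. By (9), $P_K(p-v)=p$, so $-v\in N_p$. Both vectors in (8) lie in $T_p\cap V_p^\perp$, because $T_p+V_p=T_p$.

(d) From $N_p\subseteq N_q$ we get $F_q\subseteq F_p$. By (b), $V_q=T_{F_q}(q)\subseteq T_{F_p}(q)\subseteq T_q$. So $V_q$ is also the largest subspace contained in $T_{F_p}(q)$. ∎

**Lemma 3.** *Let $p,q\in K$ and $m:=(p+q)/2$. Then $F_p\cup F_q\subseteq F_m$. Moreover:*

*(a) if $F_p\cap F_q\ne\emptyset$, then $V_m=\overline{V_p+V_q}$;*

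*(b) if $p$ and $q$ are vertices, then $F_m$ is symmetric about $m$.*

*Proof.* The inclusion follows from $N_m=N_p\cap N_q$. By Lemma 2 and Remark 1 we may replace $K$ by $F_m$ and work in the space $m+V_m$. There $T_m$ is the whole space, so $N_p\cap N_q=\{0\}$.

For $u\in N_q$, (7) with $v=0$ and (F4) give $u-P_{T_p}u\in N_p\cap N_q$. Hence $u\in T_p$. By symmetry,
$$N_q\subseteq T_p\quad\text{and}\quad N_p\subseteq T_q.\tag{10}$$

(a) Let $w\perp V_p+V_q$. The vector $P_{T_p}w=w-P_{N_p}w$ is orthogonal to $V_p$, so it lies in $-N_p$ by Lemma 2(c). Thus $w=a-b$ with orthogonal $a,b\in N_p$. Likewise, $w=a'-b'$ with orthogonal $a',b'\in N_q$. For $g:=a+b'=a'+b$, (10) gives
$$\|g\|^2=\langle a+b',a'+b\rangle=\langle a,a'\rangle+\langle b',b\rangle\le0 .$$
So $a=-b'$ and $b=-a'$. For $o\in F_p\cap F_q$, the cone $N_o$ contains $N_p$ and $N_q$, hence $\pm a$ and $\pm b$. The functionals $\langle a,\cdot\rangle$ and $\langle b,\cdot\rangle$ are therefore constant on $K$. Thus $a,b\in N_p\cap N_q=\{0\}$, and $w=0$.

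(b) By (10) and Lemma 2(c),
$$N_q\subseteq T_p\subseteq-N_p\subseteq-T_q\subseteq N_q,$$
so these cones coincide. Call them $C$. We claim that $K$ equals the symmetric set $(p+C)\cap(q-C)$, which contains it.

Let $z$ belong to that set, and put $x:=P_Kz$ and $u:=z-x\in N_x$. By (7) and (F4), $u=u_1+u_2$ with $u_1\in N_x\cap C=N_x\cap N_q$ and $u_2\in N_x\cap N_p$. Then $\langle u_1,x\rangle=\langle u_1,q\rangle$ and $\langle u_2,x\rangle=\langle u_2,p\rangle$. Since $z-q\in T_q$ and $z-p\in T_p$,
$$\|u\|^2=\langle u_1,z-q\rangle+\langle u_2,z-p\rangle\le0 .$$
Hence $z\in K$. ∎

**Definition 2.** A linear orthogonal projection $E$ *splits* $K$ if $Ex+(I-E)x'\in K$ for all $x,x'\in K$. We denote the set of these projections by $\mathcal B$.

The next lemma takes the place of the decomposition of Coxeter's graph into components.

**Lemma 4.** *Let $p,q\in K$ and $Z:=T_p\cap T_q$. The projection $E$ onto $W:=\overline{Z-Z}$ splits $K$.*

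*Proof.* We first show that
$$Eu\in N_o\quad\text{and}\quad(I-E)u\in N_o,\quad\text{for all }o\in K,\ u\in N_o.\tag{11}$$
Let $\{z_i\}$ be dense in $Z$ and put $v_k:=z_1+\dots+z_k$. The sets $Z-v_k$ contain $0$ and increase, and their union is dense in $W$.

Starting from $u$, project alternately onto $T_p-v_k$ and $T_q-v_k$. Alternating projections onto two intersecting closed convex sets converge weakly to a point of the intersection [3]. Call this limit $u_k\in Z-v_k$. By (7) and induction, every iterate lies in $N_o$, and so does $u$ minus that iterate. As $N_o$ is weakly closed, $u_k\in N_o$ and $u-u_k\in N_o$. By nonexpansivity,
$$\|u_k-w\|\le\|u-w\|,\quad\text{for all }w\in Z-v_k .$$

In particular, $\{u_k\}$ is bounded. Any weak cluster point $\bar u$ satisfies $\bar u\in W\cap N_o$, $u-\bar u\in N_o$, and $\|\bar u-w\|\le\|u-w\|$ for all $w\in W$. Taking $w=\bar u+tw'$ with $w'\in W$ and letting $t\to\pm\infty$ shows that $u-\bar u\perp W$. So $\bar u=Eu$, and (11) holds.

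Now let $x,x'\in K$, $z:=Ex+(I-E)x'$, $o:=P_Kz$ and $u:=z-o$. By (11),
$$\|u\|^2=\langle Eu,x-o\rangle+\langle(I-E)u,x'-o\rangle\le0,$$
so $z\in K$. ∎

We will use the fact that a bounded closed convex subset of $H$ is the closed convex hull of its vertices [14].

**Lemma 5.** *If $K$ is bounded, $p$ and $q$ are vertices, and $m=(p+q)/2$, then*
$$V_m=\overline{\operatorname{span}}\{E(q-p)\mid E\in\mathcal B\}.$$

*Proof.* For $E\in\mathcal B$, the points $p+E(q-p)$ and $q-E(q-p)$ lie in $K$ and have midpoint $m$. So they lie in $F_m$, as does $p$, and $E(q-p)\in V_m$.

Conversely, by Lemma 2(b), $V_m$ is the closed span of the vectors $q-v$, where $v$ runs over the vertices of $F_m$. Each such $v$ is a vertex of $K$, by Lemma 2(b) and (d). By Lemma 3(b), $p+q-v\in K$, so $q-v\in T_p\cap T_v$. By Lemma 2(c), every $z\in T_p\cap T_v$ satisfies both $\langle z,v-p\rangle\ge0$ and $\langle z,p-v\rangle\ge0$.

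The projection $E$ that Lemma 4 associates with $p$ and $v$ therefore fixes $q-v$ and annihilates $v-p$. Hence $q-v=E(q-p)$. ∎

**Definition 3.** A set $Y\subseteq\ell^2$ is *nonobtuse* if each of its nonempty finite subsets is the vertex set of a nonobtuse simplex. Let $(\Omega,\mu)$ be a finite measure space. Let $y_0,y_1,\dots\in L^2(\Omega;\ell^2)$ be such that the set $Y(\omega):=\{y_i(\omega)\mid i\ge0\}$ is nonobtuse for almost every $\omega$. Different indices may give the same point. We then call
$$\mathcal K:=\{f\in L^2(\Omega;\ell^2)\mid f(\omega)\in\Sigma(\omega)\text{ a.e.}\},\qquad\Sigma(\omega):=\overline{\operatorname{conv}}\,Y(\omega),\tag{12}$$
a *direct integral of nonobtuse simplices*.

The preceding lemmas lead to our main result.

**Theorem 3.** *A nonempty bounded closed convex subset $K$ of a separable Hilbert space is safe if and only if it is affinely isometric to a direct integral of nonobtuse simplices.*

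*Proof.* **Sufficiency.** For almost every $\omega$, the simplices $\operatorname{conv}\{y_0(\omega),\dots,y_k(\omega)\}$ satisfy (3), by Proposition 2 and Remark 1. By (F2), $\Sigma(\omega)$ satisfies (3) for centres $e$ in their union, and by (F1) it does so for all centres.

Let $f=P_{\mathcal K}z$. Test the condition $z-f\in N_{\mathcal K}(f)$ with the functions $1_Ay_i+1_{\Omega\setminus A}f$, where $A$ is measurable. This gives $\langle z(\omega)-f(\omega),y_i(\omega)-f(\omega)\rangle\le0$ a.e., for every $i$. So $f(\omega)=P_{\Sigma(\omega)}z(\omega)$ a.e.

A tightening of $\mathcal K$ is the set (12) built from the functions $e+\lambda(y_i-e)$, so its projection also acts pointwise. Hence (3) holds for $\mathcal K$.

**Necessity.** We may assume that $K$ is not a point, that $0$ is a vertex, and that $H=\overline{\operatorname{span}}\,K$. Choose vertices $y_0=0,y_1,y_2,\dots$ whose convex hull is dense in $K$.

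*Step 1: the measure space.* If $E\in\mathcal B$, then $I-E\in\mathcal B$ and $EK\subseteq K$. For $E,E'\in\mathcal B$ and $x\in K$, the opposite vectors $(I-E)E'Ex$ and $(I-E)(I-E')Ex$ thus lie in $K$. They vanish, because $0$ is a vertex. So $E'E=EE'E$ is self-adjoint, and $E$ commutes with $E'$. The identity
$$EE'x+(I-EE')x'=E\big(E'x+(I-E')x'\big)+(I-E)x'$$
shows that $EE'\in\mathcal B$. Since $\mathcal B$ is also closed under strong limits, it is a Boolean $\sigma$-algebra.

The formula $\mu(E):=\sum2^{-i}\|Ey_i\|^2$ defines a finite, strictly positive, countably additive measure on $\mathcal B$. Every such algebra is the algebra of measurable sets modulo null sets of a finite measure space $(\Omega,\mu)$ [10, 321J]. We identify each $E$ with the corresponding set.

Let $g_{ij}$ be the density of the signed measure $E\mapsto\langle Ey_i,y_j\rangle$. Testing with finitely supported rational vectors shows that $(g_{ij}(\omega))$ is positive semidefinite a.e. Cholesky factorization gives measurable vectors $y_i(\omega)\in\ell^2$ with this Gram matrix. The map $Ey_i\mapsto1_E\,y_i(\cdot)$ preserves inner products, so it extends to a linear isometry of $H$ into $L^2(\Omega;\ell^2)$. We identify $H$ with its image. Each $E\in\mathcal B$ then acts as multiplication by $1_E$.

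*Step 2: $K$ is the set $\mathcal K$ given by (12).* This is the usual argument for decomposable sets [11]. The set $\mathcal K$ is closed, convex and contains every $y_i$, so $K\subseteq\mathcal K$.

Let $f\in\mathcal K$ and $\varepsilon>0$, and list the rational convex combinations of the $y_i$ as $h_1,h_2,\dots$. Up to a null set, $\Omega$ is a disjoint union of measurable sets $E_k$ on which $\|f(\omega)-h_k(\omega)\|<\varepsilon$. The functions $f_l:=\sum_{k\le l}1_{E_k}h_k$ lie in $K$, because each $E_k$ splits $K$ and $0\in K$. Also $\limsup_l\|f-f_l\|^2\le\varepsilon^2\mu(\Omega)$. Since $\varepsilon$ is arbitrary, $f\in K$.

*Step 3: the angles.* Let $J$ be a nonempty finite set of indices and fix $j_0\in J$. The faces $F_{(y_{j_0}+y_j)/2}$, $j\in J$, all contain $y_{j_0}$. By Lemma 5 and repeated use of Lemma 3(a), there is a point $p\in K$ with $y_{j_0}\in F_p$ and
$$V_p=\overline{\operatorname{span}}\{1_E(y_j-y_{j_0})\mid j\in J,\ E\in\mathcal B\}.$$
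Put $V(\omega):=\operatorname{span}\{y_j(\omega)-y_{j_0}(\omega)\mid j\in J\}$. A function in $V_p$ takes values in $V(\omega)$ a.e., and a function orthogonal to $V_p$ takes values in $V(\omega)^\perp$ a.e. So the projection onto $V_p^\perp$ acts pointwise.

Let $d_i^J(\omega):=P_{V(\omega)^\perp}(y_i(\omega)-y_{j_0}(\omega))$. This is the perpendicular from the affine hull of $\{y_j(\omega)\mid j\in J\}$ to $y_i(\omega)$. We apply (8) to $x=1_Ey_i+1_{\Omega\setminus E}y_{j_0}$ and $x'=y_k$. Since $p-y_{j_0}\in V_p$, we get $\int_E\langle d_i^J,d_k^J\rangle\,d\mu\ge0$ for every $E$. There are countably many choices of $J,i,k$. Hence, outside one null set,
$$\langle d_i^J(\omega),d_k^J(\omega)\rangle\ge0,\quad\text{for all }J,i,k.\tag{13}$$

Fix $\omega$ outside this null set. Suppose that $Y(\omega)$ has a minimal affinely dependent finite subset. It has at least three points, and all coefficients of its affine dependence are nonzero. Two of them, say $\gamma_i$ and $\gamma_k$, have the same sign. Let $J$ index the remaining points. Then
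$$\gamma_id_i^J(\omega)+\gamma_kd_k^J(\omega)=0,$$
and $d_i^J(\omega)\ne0$ by minimality. This contradicts (13).

So every finite subset of $Y(\omega)$ is the vertex set of a simplex. If the vertices are indexed by $J\cup\{i,k\}$, the dihedral angle along the face indexed by $J$ is the angle between $d_i^J(\omega)$ and $d_k^J(\omega)$. By (13) it is not obtuse. Thus $Y(\omega)$ is nonobtuse. ∎

**Corollary 1.** *A set as in Theorem 3 that has a centre of symmetry is safe if and only if it is affinely isometric to a box $\{f\in L^2(\Omega)\mid0\le f\le b\}$ with $0\le b\in L^2(\Omega)$.*

*Proof.* A box is a direct integral of segments, so it is safe. Conversely, let the set $\mathcal K$ in (12) have centre $c$. Since $2c-y_i\in\mathcal K$ for all $i$, almost every $\Sigma(\omega)$ is centrally symmetric.

Suppose that $Y(\omega)$ contains the vertices of a triangle $\Delta$. Apply Lemma 2(b) to the safe simplices $\operatorname{conv}(\Delta\cup\{y\})$, $y\in Y(\omega)$, at a relative interior point of $\Delta$. It shows that the orthogonal projection of $\Sigma(\omega)$ onto the plane of $\Delta$ is $\Delta$ itself. This is impossible if $\Sigma(\omega)$ is symmetric. Hence almost every $\Sigma(\omega)$ is a segment or a point, and we take $b(\omega)$ to be its length. ∎

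**Remark 2.** Infinite-dimensional simplices do occur. The nondecreasing functions from $[0,1]$ to $[0,1]$ form a safe set in $L^2(0,1)$. Here $\Omega$ is a single point, and $Y$ consists of the step functions $1_{(t,1]}$ with $t\in[0,1]$ rational. More generally, Fiedler showed that the squared edge lengths of nonobtuse simplices are exactly the effective resistances of connected electrical networks [9]. Nonobtuse sets thus correspond to resistance metrics in the sense of Kigami [13]. We do not classify the unbounded safe sets in infinite dimensions.

## 5 Choosing the Constraining Sets

Inequality (2) concerns every $z$, and one may ask whether its failure is confined to unlikely data. For polyhedra it is not.

**Proposition 4.** *Let $K\subseteq\mathbb R^n$ be an unsafe polyhedron with nonempty interior. Let $\xi$ be any random vector with finite second moment whose distribution has support $\mathbb R^n$. Then there are a copy $L$ of $K$, a tightening $L'$ of $L$ and a point $y\in L'$ such that*
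$$\mathbb E\|P_{L'}(y+\xi)-y\|^2>\mathbb E\|P_L(y+\xi)-y\|^2 .$$

*Proof.* By Theorem 2, two facets $G_1$ and $G_j$ have unit normals with $\langle u_1,u_j\rangle>0$. Take $x\in G_j\setminus G_1$ and choose $s>0$ so that $x+su_1$ lies in the hyperplane of $G_1$. This point violates the $j$-th inequality, so it is outside $G_1$. It therefore violates the inequality of some facet adjacent to $G_1$, say $G_2$. This forces $\gamma:=\langle u_1,u_2\rangle\in(0,1)$.

We take $y=0$ and first consider the wedges
$$W_\varepsilon:=\{x\mid\langle u_1,x\rangle\le\varepsilon,\ \langle u_2,x\rangle\le1\},\qquad0\le\varepsilon\le\gamma/2 .$$
The map $\varepsilon\mapsto P_{W_\varepsilon}\xi$ is continuous and piecewise affine. On its pieces, the derivative of $\|P_{W_\varepsilon}\xi\|^2$ is

- $0$, if the first constraint is inactive;
- $2\varepsilon$, if only the first is active;
- $2(\varepsilon-\gamma)/(1-\gamma^2)\le-\gamma$, if both are active.

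For large $t$, the last case holds for all these $\varepsilon$ when $\xi$ lies in a small open ball $O$ about $t(u_1+u_2)$. Therefore
$$\mathbb E\|P_{W_\varepsilon}\xi\|^2-\mathbb E\|P_{W_0}\xi\|^2\le\varepsilon^2-\gamma\varepsilon\Pr(\xi\in O).\tag{14}$$
Fix $\varepsilon>0$ so small that the right-hand side is negative.

Choose $p$ in the relative interior of $G_1\cap G_2$, and $e\in G_2\setminus G_1$. Choose $w$ with $\langle u_1,w\rangle=0$ and $\langle u_2,w\rangle=1$. Put $\delta:=\varepsilon/\langle u_1,p-e\rangle$ and
$$L_r':=w+r(K-p),\qquad L_r:=w+\delta(p-e)+(r+\delta)(K-p).$$
Then $L_r'$ is the tightening of $L_r$ with centre $w+r(e-p)$ and ratio $r/(r+\delta)$. These sets increase with $r$, and their unions are $W_0$ and $W_\varepsilon$, respectively. For large $r$ both contain $0$, so both projections of $\xi$ have norm at most $\|\xi\|$. By (F2), dominated convergence and (14), the required inequality holds for large $r$. ∎

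**Remark 3.** Theorem 2 decides the usual priors in $\mathbb R^n$, $n\ge2$. Besides boxes, the sets
$$\{x\mid x\ge a,\ \textstyle\sum x_i\le s\}\qquad\text{and}\qquad\{x\mid\alpha\le x_1\le\dots\le x_n\le\beta\}$$
are safe, because their normals satisfy (5). The box with a bound on total mass, $\{x\mid0\le x\le1,\ \sum x_i\le s\}$ with $1<s<n$, is not. For the $\ell^1$ ball with $n\ge3$, Proposition 3 with $\cos\alpha=1-2/n$ gives $\kappa\ge n/(2\sqrt{n-1})$. For every ellipsoid, $\kappa=\infty$.

Finally, we return to the process (1). Let the $K_k$ be polyhedra with one common system of normals satisfying (5), or copies of one set from Theorem 3. Assume, as in [5], that for each $\ell$ we have $K_{k+1}\subseteq K_\ell$ for all large $k$. For these $k$, and every common fixed point $y$ of the operators $P_{K_j}Q$,
$$\|P_{K_{k+1}}Q(x^k)-y\|\le\|P_{K_\ell}Q(x^k)-y\|,$$
which is Condition 1 of [5]. In $\mathbb R^n$, if $Q$ is strictly nonexpansive and a common fixed point exists, the iterates therefore converge by [5, Theorem 1]. We do not claim that safety is necessary for convergence. By Theorem 1 above, it is necessary for the guarantee that tightening never makes a step worse, whichever constraining operators are used.
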